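\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,algorithm,algpseudocode,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Swt}{\mathrm{SNR}_{\mathrm{wt}}}
\newcommand{\Sks}{\mathrm{SNR}_{\mathrm{KS}}}
\newcommand{\Srk}{\mathrm{SNR}_{\mathrm{rk}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}
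\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Beating the Kesten--Stigum bound in polynomial time\\ in the multi-layer stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fernandez, Stephan and Zhu recently gave a spectral algorithm that combines several sparse layers with common communities. It achieves weak recovery once a weighted signal-to-noise ratio exceeds one. We determine, up to a constant factor, how far this bound can be improved when every layer is a graph. With $r$ balanced communities, no algorithm succeeds when the ratio is below $(4-o(1))\log r/r^2$, and there are models in which a polynomial-time algorithm succeeds at ratio $O(\log r/r^2)$. For the Kesten--Stigum ratio of linearized belief propagation, the corresponding answer is $\Theta(\log r/r)$. Thus the Kesten--Stigum bound is not the computational threshold of multi-layer graph models, even for fixed $r$. Four communities and three layers already give a counterexample.

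The algorithm is Gaussian elimination. For a class of models built from linear forms, we find the exact information-theoretic threshold and show that this algorithm attains it. We also hide the layers inside one graph. This gives ordinary block models in which a polynomial-time algorithm labels $99\%$ of the vertices correctly, while belief propagation labels at most $1\%$.
\end{abstract}

\tableofcontents

\section{Introduction}

The sparse stochastic block model (SBM) is the standard setting in which to compare statistical and computational limits of community detection. Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that belief propagation is optimal among efficient algorithms in this model. In particular, weak recovery should be tractable exactly above the Kesten--Stigum (KS) threshold. Efficient algorithms above the threshold are known \cite{BLM,AS}. Below it, recovery can be possible in exponential time \cite{AS,BMNN}, but low-degree polynomials fail \cite{HS,SW}.

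Often one observes several networks on the same vertices. Fernandez, Stephan and Zhu \cite{FSZ} studied unions of independent graph or hypergraph layers with a common community assignment. They give each layer a scalar weight, and they recover the communities from a weighted non-backtracking operator when the resulting signal-to-noise ratio exceeds one. For two communities and graph layers, this matches the information-theoretic limit \cite{GHL}. For hypergraph layers, such a bound cannot be optimal in general, because a hyperedge can encode a parity check. This leaves the following question.

\begin{center}
\textit{When all layers are graphs, how far below the KS bound can an efficient algorithm go?}
\end{center}

We show that, up to a constant factor, efficient algorithms can go as far as information theory allows in any model with the same number of communities. In our examples a community is a vector over a finite field, and each layer joins only vertices that agree on one linear attribute. Each layer may consist of small components only. Linear relations among the attributes are invisible to the KS ratio, but they make the union of the layers rigid.

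\subsection{Our contribution}
\begin{enumerate}
\item We find the exact weak recovery threshold for layers defined by linear forms, and we show that Gaussian elimination attains it (Theorem~\ref{thm:exact}). The threshold is an optimization over layer weights, and the bound of \cite{FSZ} is its limit for small weights. With four communities and three layers, recovery starts at KS ratio about $0.964$ (Example~\ref{ex:four}).

\item We prove an impossibility bound for all multi-layer graph SBMs with $r$ balanced communities and constant expected degrees, and we match it in polynomial time (Theorem~\ref{thm:extremal}). The largest possible improvement is a factor $\Theta(r^2/\log r)$ over the bound of \cite{FSZ}, and $\Theta(r/\log r)$ over the KS bound. In the second case our upper and lower constants differ only by the factor $1/\log 2$. Efficient recovery is also possible with KS ratio $\eps$ and total average degree $1+\eps$ (Theorem~\ref{thm:perc}).

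\item We construct SBMs with a single layer in which a polynomial-time algorithm has overlap close to one, while belief propagation has overlap close to zero (Theorem~\ref{thm:single}).
\end{enumerate}

\subsection{Related work}

\paragraph{Multi-layer and multi-view models}
For general factor models, the KS bound is defined by linearizing belief propagation \cite{CEJKK}, and Liu, Mohanty and Raghavendra \cite{LMR} gave efficient algorithms above it. Li \cite{Li} proved conditional hardness of recovery in a symmetric multi-layer SBM. Layers that each see only a bipartition of the communities appear in the multi-view model of \cite{CDLN}.

\paragraph{Efficient algorithms below the KS bound}
Chin, Mossel, Sohn and Wein \cite{CMSW} beat the bound in polynomial time when the number of communities exceeds $\sqrt n$. Planted XORSAT is the classical case in which Gaussian elimination beats belief propagation; see \cite{ZK}. Our examples use the same algebraic mechanism, and the new point is that it can arise from pairwise edges. Linear algebra also finds communities in equitable graphs, where the number of neighbors in each community is prescribed exactly \cite{Bar}. On trees, Mossel \cite{Mos} used polynomials over finite fields to beat the second eigenvalue. We know of no earlier model with independent pairwise edges and a fixed number of communities in which the KS bound is beaten in polynomial time.

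\paragraph{Techniques}
Our rank formula follows the method developed for random linear equations in \cite{ACGM,CEGHR}. That method combines interpolation, pinning \cite{Mon} and the Aizenman--Sims--Starr scheme \cite{ASS}. The general impossibility bound adapts the second moment argument of \cite{BMNN}. The peeling step in Section~\ref{sec:single} is modeled on \cite{AK}.

\paragraph*{Organization of the paper}
Section~\ref{sec:model} defines the models, and Section~\ref{sec:main} states the results. Section~\ref{sec:exact} analyzes the algorithm and proves the exact threshold. Section~\ref{sec:extremal} proves Theorems~\ref{thm:extremal} and~\ref{thm:perc}, and Section~\ref{sec:single} treats the single graph. Two lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:model}

\subsection{Model parameters and assumptions}

\begin{definition}[Multi-layer SBM]\label{def:model}
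Let $\bQ^{(1)},\dots,\bQ^{(K)}$ be symmetric nonnegative $r\times r$ matrices, where every row of $\bQ^{(k)}$ sums to $d_k>0$. Let $n$ be a multiple of $r$, and let $\sigma:[n]\to[r]$ be uniform among the \emph{balanced} assignments, those with $n/r$ vertices in each community. Given $\sigma$, each pair $\{u,v\}$ is an edge of layer $k$ independently with probability $r\bQ^{(k)}_{\sigma(u)\sigma(v)}/n$. We write $G$ for the collection of layers and $D=\sum_k d_k$ for the total degree.
\end{definition}

This is the model of \cite{FSZ} with $q^{(k)}=2$ and $\pi_i=1/r$, and it satisfies their constant degree assumption. The parameters are known and do not depend on $n$. The overlap of an estimator is
\[
\ov(\sigma,\hat\sigma)=\max_{\mathfrak p\in\mathfrak S_r}\frac1n\#\{v:\hat\sigma(v)=\mathfrak p(\sigma(v))\}.
\]
An estimator achieves \emph{weak recovery} if, for some $\delta>0$, its overlap is at least $1/r+\delta$ with high probability. Weak recovery is \emph{impossible} if the overlap of every estimator tends to $1/r$ in probability.

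\paragraph{Signal-to-noise ratios}
For $w\in\mathbb R^K$, put $\vartheta(w)=\sum_k d_kw_k^2$. With optimal weights, the condition of \cite{FSZ} for weak recovery is $\Swt>1$, where
\begin{equation}\label{eq:wt}
\Swt=\max_{w\ne0}\ \max_{v\perp\1,\,\|v\|=1}\frac{\langle v,\sum_k w_k\bQ^{(k)}v\rangle^2}{\vartheta(w)}
=\max_{v\perp\1,\,\|v\|=1}\sum_k\frac{\langle v,\bQ^{(k)}v\rangle^2}{d_k}.
\end{equation}
The KS condition of linearized belief propagation is $\Sks>1$, where
\begin{equation}\label{eq:ks}
\Sks=\|\cL\|,\qquad \cL(X)=\sum_k d_k^{-1}\,\bQ^{(k)}X\bQ^{(k)}.
\end{equation}
Here $\cL$ acts on the real $r\times r$ matrices with zero row and column sums. It is self-adjoint for the Frobenius inner product.

\begin{lemma}\label{lem:compare}
We have $\Swt\le\Sks\le\frac{r+1}2\,\Swt$. If the matrices $\bQ^{(k)}$ commute, then $\Swt=\Sks$, and the maximum in \eqref{eq:wt} is attained at a common eigenvector.
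\end{lemma}

\paragraph{Poisson edges}
All proofs use the following variant. For each ordered pair $(u,v)\in[n]^2$ and each $k$, place an independent Poisson number of layer-$k$ edges between $u$ and $v$, with mean $r\bQ^{(k)}_{\sigma(u)\sigma(v)}/(2n)$. The total number of edges is then $|G|\sim\Poi(Dn/2)$.

The probability that all layers are simple graphs is bounded below and does not depend on $\sigma$. Conditioning on this event replaces an edge probability $\pi$ of Definition~\ref{def:model} by $\pi/(1+\pi)$. Deleting loops and merging parallel edges replaces it by $1-e^{-\pi}$. Either change costs $O(n^{-3})$ in squared Hellinger distance per pair, and hence $o(1)$ in total variation. So every statement that holds with high probability in the Poisson variant also does so in Definition~\ref{def:model}.

\subsection{Linear block models}

\begin{definition}[Linear block model]\label{def:linear}
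Let $p$ be a prime. Identify the communities with a set $\cC\subseteq\F_p^m$ of size $r$ that affinely spans $\F_p^m$. Let $E_1,\dots,E_K$ be nonzero subspaces of $\F_p^m$, and write $i\sim_k j$ if $a\cdot i=a\cdot j$ for all $a\in E_k$. Let $P_k$ be the matrix that averages a function on $\cC$ over each class of $\sim_k$, and set $\bQ^{(k)}=d_kP_k$.

The model is \emph{full} if $\cC=\F_p^m$. It has \emph{rank one} if each $E_k$ is spanned by a single vector $a_k$.
\end{definition}

Thus layer $k$ is a disjoint union of Erd\H{o}s--R\'enyi graphs of mean degree $d_k$, one on each class of $\sim_k$. In a full model, the character indexed by $a$ is an eigenvector of $P_k$ with eigenvalue $\1\{a\in E_k\}$. Lemma~\ref{lem:compare} therefore gives
\begin{equation}\label{eq:fullks}
\Swt=\Sks=\max_{a\neq0}\sum_{k:\,a\in E_k}d_k\qquad\text{for full models.}
\end{equation}

We attach to $G$ a homogeneous linear system in unknowns $x_1,\dots,x_n\in\F_p^m$:
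\begin{equation}\label{eq:system}
a\cdot(x_u-x_v)=0\qquad\text{for each layer-$k$ edge $uv$ and each $a$ in a fixed basis of $E_k$.}
\end{equation}
The assignment $x=\sigma$ is a solution. We write $\rank(G)$ for the rank of the system. Its \emph{redundancy} $\red(G)$ is the number of equations minus the rank.

\section{Main results}\label{sec:main}

\subsection{A weak reconstruction algorithm}

Algorithm~\ref{alg} runs in time $O(n^3)$. It succeeds as soon as a positive fraction of the equations is redundant.

\begin{algorithm}[ht]
\caption{Reconstruction by elimination}\label{alg}
\begin{algorithmic}[1]
\State Compute a basis of the solution space of \eqref{eq:system}.
\State For each $a\in\F_p^m\setminus\{0\}$, write $u\equiv_a v$ if $a\cdot x_u=a\cdot x_v$ in every solution.
\State Let $U$ be a largest equivalence class among all the relations $\equiv_a$.
\State Give the same label to all vertices of $U$, and independent uniform labels to the others.
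\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
In a linear block model, suppose that $\red(G)\ge\beta n$ with high probability, for some constant $\beta>0$. Then Algorithm~\ref{alg} achieves weak recovery.
\end{proposition}

\subsection{The exact threshold}

Consider a model of rank one, and let $w\in[0,\infty)^K$. Form a random list containing $\Poi(d_kw_k)$ copies of $a_k$, independently for each $k$. Let $\rho(w)$ be the expected dimension of its span. Then
\[
g(w)=\sum_k d_kw_k-\rho(w)
\]
is the expected number of independent linear relations in the list. Define
\begin{equation}\label{eq:rk}
\Srk=\sup_{w\ge0,\ w\neq0}\frac{2g(w)}{\vartheta(w)}.
\end{equation}

\begin{theorem}[Exact threshold]\label{thm:exact}
Consider a full linear block model of rank one.
\begin{enumerate}[(i)]
\item If $\Srk>1$, then Algorithm~\ref{alg} achieves weak recovery.
\item If $\Srk<1$, then weak recovery is impossible.
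\end{enumerate}
\end{theorem}

For small $w$, only relations between two parallel vectors contribute at leading order:
\[
2g(w)=\sum_{\text{lines }E}\Big(\sum_{k:\,E_k=E}d_kw_k\Big)^2+O(\|w\|^3).
\]
Optimizing this quadratic term against $\vartheta(w)$ gives exactly \eqref{eq:fullks}. Relations among three or more vectors can make the supremum in \eqref{eq:rk} larger.

\begin{example}[Four communities and three layers]\label{ex:four}
Take $\cC=\F_2^2$, let $a_1,a_2,a_3$ be the three nonzero vectors, and let $d_k=d$. The layers respect the three partitions $12|34$, $13|24$ and $14|23$ of the communities. By \eqref{eq:fullks}, $\Swt=\Sks=d$.

Put $s_k=dw_k$ and $y_k=1-e^{-s_k}$. Then $\rho=y_1+y_2+y_3-y_1y_2y_3$. The AM--GM inequality gives $g\le\sum_k(s_k-y_k+y_k^3/3)$, with equality when the $s_k$ are equal. Hence
\[
\Srk=d\,\sup_{s>0}h(s),\qquad h(s)=\frac{2}{s^2}\Big(s-1+e^{-s}+\frac{(1-e^{-s})^3}{3}\Big)=1+\frac s3+O(s^2).
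\]
The threshold is therefore $d_*=1/\sup h<1$. We have $h(1/4)>1.037$, and numerically $d_*\approx0.9643$. For $d_*<d<1$, the model is below the KS bound and every layer has only components of size $O(\log n)$, yet weak recovery takes polynomial time.

This is the smallest such example covered by Theorem~\ref{thm:exact}. If $K\le2$ or $r\le3$, the distinct lines $E_k$ are linearly independent. Then $s-1+e^{-s}\le s^2/2$ gives $\Srk=\Sks$.
\end{example}

\subsection{The largest possible improvement}

Let
\[
c_r=\frac{2(r\log r-r+1)}{(r-1)^2}=(2-o(1))\frac{\log r}{r}\qquad(r\to\infty).
\]

\begin{theorem}[Matching bounds]\label{thm:extremal}
Let $r\ge3$ and $L=\lceil\log_2r\rceil$.
\begin{enumerate}[(i)]
\item (Lower bound) In every multi-layer SBM with $r$ communities, weak recovery is impossible if
\[
\Sks<c_r\qquad\text{or}\qquad\Swt<\frac{2c_r}{r+1}.
\]
\item (Examples) There are two multi-layer SBMs with $r$ communities in which Algorithm~\ref{alg} achieves weak recovery and which satisfy, respectively,
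\[
\Sks\le\frac{2L+1}{r-2}\qquad\text{and}\qquad\Swt\le\frac{12L+3}{r(r-2)}.
\]
\end{enumerate}
\end{theorem}

The condition $D>1$ is assumed in \cite{FSZ} because the union of the layers otherwise has no giant component. Efficient recovery can come arbitrarily close to this limit with an arbitrarily small KS ratio.

\begin{theorem}[Recovery near the percolation threshold]\label{thm:perc}
For every $\eps>0$ there is a multi-layer SBM with $D=1+\eps$ and $\Swt=\Sks\le\eps$ in which Algorithm~\ref{alg} achieves weak recovery.
\end{theorem}

\subsection{A single graph}

Now let $K=1$, with signal matrix $\bQ$ and degree $d$. We measure the accuracy of belief propagation in the usual way, using a vanishing amount of side information to break symmetry; see \cite{KMS}. Take a $\Poi(d)$ Galton--Watson tree with a uniform root label, and generate the other labels with transition matrix $\bQ/d$. Reveal each label independently with probability $\eta$. Let $\mathrm{acc}(\eta,\ell)$ be the best probability of guessing the root label from the first $\ell$ generations and their revealed labels. This probability is attained by $\ell$ iterations of belief propagation. Set
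\[
\ov_{\mathrm{BP}}=\lim_{\eta\to0}\lim_{\ell\to\infty}\mathrm{acc}(\eta,\ell).
\]

\begin{theorem}[Belief propagation is not optimal among efficient algorithms]\label{thm:single}
There is an absolute constant $C$ such that the following holds for every large $m$. There is an SBM with one layer and $r=2^{6m}$ communities in which
\begin{enumerate}[(i)]
\item $\ov_{\mathrm{BP}}\le2^{-m}$, and
\item a polynomial-time algorithm has overlap at least $1-Cm2^{-m}$ with high probability.
\end{enumerate}
The algorithm uses no side information.
\end{theorem}

\subsection{Discussion}

\paragraph{Assortativity}
The matrices $d_kP_k$ are positive semidefinite. Adding a small multiple of the identity to each makes every layer assortative in the strict sense of \cite{FSZ}, and it changes $\Swt$ and $\Sks$ continuously. The new edges lie inside communities. So $\sigma$ still solves \eqref{eq:system}, the classes of $\equiv_a$ only grow, and Algorithm~\ref{alg} still succeeds.

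\paragraph{What remains open}
All our examples have zero entries in their signal matrices, and elimination does not tolerate a constant fraction of spurious edges. They do not contradict the conjecture that the KS bound is the computational threshold when all entries are positive. Also, the model of Theorem~\ref{thm:single} is above the KS threshold. That theorem concerns accuracy, and we do not obtain weak recovery below the KS bound from a single graph.

\paragraph*{Notation}
Logarithms are natural unless a base is shown. We abbreviate ``with probability tending to one as $n\to\infty$'' to w.h.p.

\section{Proof of Proposition~\ref{prop:alg} and Theorem~\ref{thm:exact}}\label{sec:exact}

\subsection{Proof of Proposition~\ref{prop:alg}}

Condition on $\sigma$, and let the edges arrive as a Poisson process during the time interval $[0,1]$. The classes of the relations $\equiv_a$ only grow with time. A new edge $uv$ increases the redundancy by at most $m$. It increases it only if, just before its arrival, $u\equiv_a v$ for some $a\ne0$.

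While all classes have at most $\delta n$ vertices, there are at most $p^m\delta n^2$ such ordered pairs. Each ordered pair receives edges at rate at most $rD/(2n)$. So the redundancy jumps at rate at most $C\delta n$, where $C=p^mrD/2$. Consequently
\[
\dP\big(|U|\le\delta n,\ \red(G)\ge\beta n\big)\le\dP\big(m\cdot\Poi(C\delta n)\ge\beta n\big).
\]
For $\delta=\beta/(2mC)$ the right side tends to zero. Hence $|U|>\delta n$ w.h.p.

Since $\sigma$ solves \eqref{eq:system}, some nonzero form $a\cdot\sigma(u)$ is constant on $U$. This form is not constant on $\cC$, so $U$ misses a community. Some community therefore contains at least $|U|/(r-1)$ vertices of $U$. Matching it with the label given to $U$, we obtain w.h.p.
\[
\ov(\sigma,\hat\sigma)\ge\frac{|U|}{(r-1)n}+\frac{n-|U|}{rn}-o(1)\ge\frac1r+\frac{\delta}{r(r-1)}-o(1).
\]
This proves the proposition. \qed

\subsection{The rank formula}

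\begin{proposition}\label{prop:rank}
In a linear block model of rank one,
\[
\frac{\red(G)}n\longrightarrow\max_{w\ge0}\Big(g(w)-\frac{\vartheta(w)}2\Big)\qquad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Put
\[
\Phi(w)=\rho(w)+\frac12\sum_k d_k(1-w_k)^2=\frac D2-g(w)+\frac{\vartheta(w)}2.
\]
The law of $\rank(G)$ given $\sigma$ does not depend on $\sigma$, and one edge changes the rank by at most one. By the Poincar\'e inequality for Poisson variables, the variance of the rank is at most $Dn/2$. Since $|G|/n\to D/2$, it suffices to prove that $\E\rank(G)/n\to\min_{w\ge0}\Phi(w)$.

Given a homogeneous system in $x_1,\dots,x_n$, call $v$ \emph{$k$-frozen} if $a_k\cdot x_v=0$ in every solution. For $i\in\cC$, let $z_k(i)$ be the fraction of $k$-frozen vertices among those $v$ with $\sigma(v)\sim_k i$, and write $z(i)=(z_k(i))_k$. Below, $i$ is uniform on $\cC$. A random layer-$k$ edge is obtained by drawing $i$ and then two independent uniform vertices with labels $\sim_k i$.

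\textbf{Upper bound.}
Fix $w\ge0$. For $t\in[0,1]$, take the system \eqref{eq:system} with all edge intensities multiplied by $t$. For every $v$ and $k$, add $\Poi((1-t)d_kw_k)$ copies of the equation $a_k\cdot x_v=0$. Let $R(t)$ be the expected rank. Then $R(0)=n\rho(w)$ and $R(1)=\E\rank(G)$.

A new equation $a_k\cdot x_v=0$ raises the rank exactly when $v$ is not $k$-frozen. A new layer-$k$ edge does not raise it when both endpoints are $k$-frozen. Differentiating in the Poisson intensities gives
\begin{align*}
\frac{R'(t)}n&\le\sum_k d_k\,\E\Big[\frac{1-z_k(i)^2}2-w_k\big(1-z_k(i)\big)\Big]\\
&=\frac12\sum_k d_k\,\E\big[(1-w_k)^2-(z_k(i)-w_k)^2\big]\le\frac12\sum_k d_k(1-w_k)^2.
\end{align*}
Integrating, $\E\rank(G)\le n\Phi(w)$.

\textbf{Pinning.}
For the lower bound we take the labels independent and uniform, with $n$ arbitrary. This changes the expected rank by $O(\sqrt n)$, since the two labelings can be coupled to differ at $O(\sqrt n)$ vertices in expectation. Fix $T$, draw $\theta$ uniformly from $\{0,\dots,T-1\}$, and add the equations $x_v=0$ for $v\le\theta$. Let $R_n$ be the expected rank of this pinned system. It is within $mT$ of $\E\rank(G)$.

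Let $G'$ be the pinned system on $[n]$ whose edge intensities have $n+1$ in place of $n$ in the denominator. Call $j$ vertices \emph{free} if they are distinct and the projection of the solution space of $G'$ onto their coordinates is the product of the $j$ one-vertex projections.

Let $\Delta(t)\in[0,m]$ be the expected dimension of the projection onto an unpinned vertex when $t$ vertices are pinned. Pinning one vertex at a time shows that, given $\theta$, the projection onto $\theta+1,\dots,\theta+j$ has expected dimension $\sum_{l=0}^{j-1}\Delta(\theta+l)$. If these vertices are not free, that dimension falls short of the sum of the one-vertex dimensions by at least one. So they fail to be free with probability at most
\[
\E\sum_{l=0}^{j-1}\big(\Delta(\theta)-\Delta(\theta+l)\big)\le\frac{j^2m}T,
\]
where the average over $\theta$ telescopes. By exchangeability, $j$ independent uniform vertices are free with probability at least $1-j^2m/T-o(1)$.

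\textbf{Lower bound.}
We obtain the system on $n$ vertices from $G'$ by adding edges with intensity $O(n^{-2})$ per pair. We obtain the system on $n+1$ vertices by adding a vertex with a uniform label $i$, joined to each old vertex with intensity $O(n^{-1})$. In both cases the number of new edges is dominated by a fixed Poisson variable, and it bounds the increase in rank. The probability that there are exactly $j$ old endpoints and that they are not free is at most $C^j(j^2m/T+o(1))$, for a constant $C$. We may therefore compute both expected increases as if the endpoints were free. The error is at most $\eps_T+o(1)$, where $\eps_T\to0$ as $T\to\infty$.

For free endpoints, the forms $a_k\cdot x_u$ at unfrozen endpoints are linearly independent modulo the equations of $G'$, and those at frozen endpoints are zero. In the first case, layer $k$ receives $d_k/2+o(1)$ edges on average. Each raises the rank unless both its endpoints are frozen. The expected increase is thus, up to the error above,
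\[
\frac12\sum_k d_k\,\E\big[1-z_k(i)^2\big].
\]
In the second case, the numbers of unfrozen and frozen layer-$k$ neighbors of the new vertex are independent Poisson variables, with asymptotic means $d_k(1-z_k(i))$ and $d_kz_k(i)$. Each unfrozen neighbor adds one to the rank. The frozen neighbors together add the dimension of the span of their vectors $a_k$. The expected increase is
\[
\E\Big[\rho(z(i))+\sum_k d_k\big(1-z_k(i)\big)\Big].
\]
Subtracting,
\[
R_{n+1}-R_n\ge\E\,\Phi(z(i))-2\eps_T-o(1)\ge\min_{w\ge0}\Phi(w)-2\eps_T-o(1).
\]
Sum over $n$, and then let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

If $\Srk>1$, the limit in Proposition~\ref{prop:rank} is positive, and Proposition~\ref{prop:alg} gives (i). For (ii), assume $\gamma:=\Srk<1$.

\textbf{Test layers.}
For each $b\in\F_p^m\setminus\{0\}$, add a new layer with form $b$ and small degree $\eta$. Let $H$ be the collection of new layers. Let $w$ and $w'$ be weights on the old and new layers. Let $s,s'$ be the expected lengths of the corresponding random lists, and let $\vartheta,\vartheta'$ be the corresponding parts of $\vartheta(w,w')$. A vector appended to a list creates at most one relation, and none if the list is empty. Hence
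\[
g(w,w')\le g(w)+ss'+s'^2/2.
\]
By Cauchy--Schwarz, $s^2\le D\vartheta$ and $s'^2\le r\eta\vartheta'$. For small $\eta$ this gives
\[
2g(w,w')\le\big(\gamma+\sqrt{Dr\eta}\big)\vartheta+\big(\sqrt{Dr\eta}+r\eta\big)\vartheta'\le\vartheta+\vartheta'.
\]
Proposition~\ref{prop:rank} now shows that $\red(G\cup H)/n\to0$ in probability.

\textbf{Likelihood ratio.}
Let $\dP_0$ be the law of independent Poisson layers with the same degrees and no communities. For balanced $\sigma$, the total intensities under $\dP$ and $\dP_0$ agree. The ratio of the intensities of an edge is $p$ if $\sigma$ satisfies its equation, and $0$ otherwise. There are at least $p^{mn}(n+1)^{-r}$ balanced assignments, and the system has $p^{mn-\rank(G\cup H)}$ solutions. Therefore
\[
\frac{d\dP}{d\dP_0}(G\cup H)=p^{|G\cup H|}\,\frac{\#\{\text{balanced solutions}\}}{\#\{\text{balanced assignments}\}}\le(n+1)^r\,p^{\red(G\cup H)}.
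\]
It follows that every event with $\dP_0$-probability $e^{-\Omega(n)}$ has $\dP$-probability $o(1)$.

\textbf{Conclusion.}
Let $\hat\sigma$ be an estimator based on $G$, and fix $\delta>0$. Under $\dP_0$ and given $\hat\sigma$, a class $W$ of $\hat\sigma$ contains a Poisson number of edges of $H$, with mean $\mu_W=\eta(r-1)|W|^2/(2n)$. Let $\mathcal A$ be the event that some class $W$ contains at least $\mu_W+\eta\delta^2n/(4r)$ edges of $H$. Then $\dP_0(\mathcal A)=e^{-\Omega(n)}$, so $\dP(\mathcal A)\to0$.

Suppose that $\ov(\sigma,\hat\sigma)\ge1/r+\delta$. Then, for some class $W$, the vector $\nu_i=|W\cap\sigma^{-1}(i)|/n$ has an entry that exceeds the average entry by at least $\delta/r$. The matrix $\sum_{b\ne0}P_b$ acts as $r-1$ on constants and as $p-1\ge1$ on $\1^\perp$. So under $\dP$, given $\sigma$ and $\hat\sigma$, the number of edges of $H$ inside $W$ is Poisson with mean
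\[
\frac{nr\eta}2\Big\langle\nu,\sum_{b\ne0}P_b\,\nu\Big\rangle\ge\mu_W+\frac{\eta\delta^2n}{2r}.
\]
Hence $\dP(\ov(\sigma,\hat\sigma)\ge1/r+\delta)\le\dP(\mathcal A)+o(1)\to0$. \qed

\section{Proof of Theorems~\ref{thm:extremal} and~\ref{thm:perc}}\label{sec:extremal}

\subsection{Proof of Theorem~\ref{thm:extremal}(i)}

By Lemma~\ref{lem:compare}, it suffices to treat the case $\Sks<c_r$. Let $\dP_0$ again be the model without communities. Let $Z_\sigma$ be the likelihood ratio of $G$ given $\sigma$ with respect to $\dP_0$, and let $Z=\E_\sigma Z_\sigma$. For balanced $\sigma$ and $\tau$, let $\alpha_{ij}$ be the fraction of vertices with $\sigma(v)=i$ and $\tau(v)=j$. The matrix $X_{ij}=r\alpha_{ij}-1/r$ has zero row and column sums. The Poisson generating function gives
\begin{align*}
\log\E_0[Z_\sigma Z_\tau]&=\sum_{k,u,v}\frac{d_k}{2n}\Big(\frac{r\bQ^{(k)}_{\sigma(u)\sigma(v)}}{d_k}-1\Big)\Big(\frac{r\bQ^{(k)}_{\tau(u)\tau(v)}}{d_k}-1\Big)\\
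&=\frac n2\langle X,\cL(X)\rangle\le\frac n2\,\Sks\,\|X\|_F^2.
\end{align*}

For independent $\sigma$ and $\tau$, a given $\alpha$ has probability at most $(n+1)^{2r}e^{-nI(\alpha)}$, where
\[
I(\alpha)=r^{-2}\sum_{i,j}\varphi(r^2\alpha_{ij}),\qquad\varphi(t)=t\log t-t+1.
\]
The ratio $\varphi(t)/(t-1)^2=\int_0^1\frac{1-u}{1+u(t-1)}\,du$ decreases in $t$, and $r^2\alpha_{ij}\le r$. Hence $I(\alpha)\ge\frac{c_r}2\|X\|_F^2$. There are polynomially many values of $\alpha$, so for each $\delta>0$,
\begin{equation}\label{eq:second}
\E_{\sigma,\tau}\big[\1\{\|X\|_F\ge\delta\}\,\E_0[Z_\sigma Z_\tau]\big]\longrightarrow0.
\end{equation}
Let $\pi(G)$ be the probability that two independent samples from the posterior have $\|X\|_F\ge\delta$. The left side of \eqref{eq:second} equals $\E_0[Z^2\pi]$. By Cauchy--Schwarz, $\E[\pi]=\E_0[Z\pi]\le\E_0[Z^2\pi]^{1/2}\to0$.

Finally, let $f:[r]\to\mathbb R$ have mean zero, and let $h\in[0,1]^n$ be computed from $G$. Put $M_{uv}=\E[f(\sigma(u))f(\sigma(v))\mid G]$, and let $\tau$ be an independent posterior sample. Then
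\[
\E\Big(\frac1n\sum_v h_vf(\sigma(v))\Big)^2\le\frac{\E\|M\|_F}n\le\Big[\E\Big(\frac1n\sum_v f(\sigma(v))f(\tau(v))\Big)^2\Big]^{1/2}\longrightarrow0,
\]
because $X\to0$ in probability. Take $h$ to be the indicator of an estimated class, and $f$ the centered indicator of a community. This shows that the overlap of any estimator tends to $1/r$. \qed

\subsection{Proof of Theorem~\ref{thm:extremal}(ii)}

Let $\cC\subseteq\F_2^m$ be an affinely spanning set of size $r$. For $a\in\F_2^m$, let $f_a(i)=(-1)^{a\cdot i}$, and let $b_a$ be the mean of $f_a$ on $\cC$. For each $a\ne0$, take one layer with form $a$ and degree
\[
d_a=\Lambda2^{-m}(1-b_a^2)^2,\qquad\Lambda=\frac{(2m+1)r}{r-2}.
\]
Parseval's identity gives $2^{-m}\sum_a b_a^2=1/r$, so $D\ge\Lambda(1-2/r)=2m+1$. Hence $\red(G)\ge|G|-mn\ge n/3$ w.h.p., and Proposition~\ref{prop:alg} applies.

On $\1^\perp$, the matrix $P_a$ is the projection onto $f_a-b_a\1$, whose squared norm is $r(1-b_a^2)$. So if $X$ has zero row and column sums,
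\begin{equation}\label{eq:energy}
\langle X,\cL(X)\rangle=\frac\Lambda{r^2}\,2^{-m}\sum_a\langle f_a,Xf_a\rangle^2=\frac\Lambda{r^2}\sum_{z\in\F_2^m}\Big(\sum_{i+j=z}X_{ij}\Big)^2.
\end{equation}
Each inner sum has at most $r$ terms, which gives $\Sks\le\Lambda/r$. Any $r$ points of $\F_2^L$ span it affinely, since $r>2^{L-1}$. Taking $m=L$ gives the first example.

For the second, call a set \emph{Sidon} if no four distinct elements sum to zero. We use the classical Sidon set $\{(t,t^3):t\in\F_{2^L}\}$ that underlies BCH codes. It is Sidon because, for $t\ne t'$, the sums $t+t'$ and $t^3+t'^3$ determine $tt'$, and hence $\{t,t'\}$. Take $r$ of its points and identify their affine span with $\F_2^m$, where $m\le2L$. Apply \eqref{eq:energy} to $X=vv^\top$, with $v\perp\1$ and $\|v\|=1$. The term $z=0$ contributes $1$ to the outer sum. Every other inner sum has at most two terms, so these contribute at most $2$ in total. By \eqref{eq:wt}, $\Swt\le3\Lambda/r^2\le(12L+3)/(r(r-2))$. \qed

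\subsection{Proof of Theorem~\ref{thm:perc}}

Identify $\F_p^m$ with the polynomials of degree less than $m$. For $k\in\F_p$, let $E_k$ consist of those that vanish at $k$. Take the full model with these $p$ layers and $d_k=D/p$, where $D=1+\eps$. A nonzero polynomial has at most $m-1$ roots, so \eqref{eq:fullks} gives $\Swt=\Sks\le D(m-1)/p$.

Let $\kappa$ be the number of connected components of the union of the layers. All vertices have the same expected degree, so this union converges locally in probability to the $\Poi(D)$ Galton--Watson tree. Thus $\kappa/n$ has the same limit as in the Erd\H{o}s--R\'enyi graph of mean degree $D$. Since $D>1$, it follows that $(|G|-n+\kappa)/n\to\beta$ for a constant $\beta>0$ that depends only on $D$.

Every assignment that is constant on components solves \eqref{eq:system}, so $\rank(G)\le m(n-\kappa)$. Each edge gives $m-1$ equations. Therefore
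\[
\red(G)\ge m(|G|-n+\kappa)-|G|=(m\beta-D/2+o(1))\,n\qquad\text{w.h.p.}
\]
Choose $m\geq 2$ with $m\beta>D/2$, then a prime $p\ge Dm/\eps$, and apply Proposition~\ref{prop:alg}. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{sec:single}

Each label will have a coarse part and a fine part. The coarse parts of the endpoints of an edge determine its layer, and the fine parts follow a linear block model. The algorithm estimates the coarse parts spectrally. It then finds a large set of vertices on which this estimate has no errors at all, and runs elimination there.

\subsection{The model}

Let $A=\F_2^m\setminus\{0\}$. For $a\in A$, draw $s_a\in\F_2^{5m}$ with all coordinates independent and equal to $0$ with probability $0.505$. For large $m$, the following both hold with positive probability, and we fix such a choice.
\begin{enumerate}[(a)]
\item The $s_a$ are distinct, and $S=\{s_a:a\in A\}$ is Sidon. Indeed, a given sum of two or four of them vanishes with probability at most $(0.51)^{5m}=o(2^{-4m})$.
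\item For every $\xi\in\F_2^{5m}$, the average of $(-1)^{\xi\cdot s_a}$ over $a$ is within $0.001$ of $(0.01)^{|\xi|}$, where $|\xi|$ is the Hamming weight. This follows from Hoeffding's inequality and a union bound.
\end{enumerate}

The communities are the pairs $(c,y)\in\F_2^{5m}\times\F_2^m$, and we write $\sigma(v)=(c_v,y_v)$. For numbers $d_a\in[1/4,1/2]$ chosen below, put
\[
\bQ_{(c,y),(c',y')}=2^{1-m}\sum_{a\in A}d_a\,\1\{c+c'=s_a\}\,\1\{a\cdot y=a\cdot y'\}.
\]
This matrix is symmetric, with row sums $d=\sum_a d_a\asymp2^m$. We say that an edge $uv$ has \emph{color} $a$ if $c_u+c_v=s_a$. The colors are not observed.

The characters $(c,y)\mapsto(-1)^{\xi\cdot c+b\cdot y}$ are eigenvectors of $\bQ$. For $b\ne0$ the eigenvalue is $\pm d_b$. For $b=0$ it is $\mu_\xi=\sum_a d_a(-1)^{\xi\cdot s_a}$. By (b), if $\xi\ne\xi'$, neither of $\mu_\xi\pm\mu_{\xi'}$ vanishes identically as a function of the $d_a$. So we can choose rational $d_a$ close to $1/2$ for which the $|\mu_\xi|$ are distinct and
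\begin{equation}\label{eq:spec}
|\mu_\xi|\le0.012\,d\quad\text{if }\xi\ne0,\qquad\qquad\mu_\xi\ge0.008\,d\quad\text{if }|\xi|=1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:single}(i)}

Reveal all coarse labels on the tree, which can only help. The colors are then known. Each vertex has $\Poi(d_a)$ children of color $a$, independently for each $a$. The fine label of such a child is uniform subject to having the same value of $a\cdot y$ as its parent.

By induction on the depth, the likelihood of the revealed fine labels in the subtree of $v$, as a function of $y_v$, is proportional to the indicator of a coset of $Y_v^\perp$, for a subspace $Y_v$. Indeed, call a child $u$ of color $a$ \emph{informative} if $a\in Y_u$. An informative child determines $a\cdot y_v$, and any other child contributes a constant factor. So $Y_v=\F_2^m$ if $v$ is revealed, and otherwise $Y_v$ is spanned by the colors of the informative children.

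Let $\pi_\ell=\max_{a\in A}\dP(a\in Y_{\mathrm{root}})$ for the tree of depth $\ell$. If $a\in Y_{\mathrm{root}}$, then the root is revealed, or has an informative child of color $a$, or has two informative children. Hence
\[
\pi_0=\eta,\qquad\pi_{\ell+1}\le\eta+\frac{\pi_\ell}2+\frac{(d\pi_\ell)^2}2.
\]
When $8d^2\eta\le1$, this gives $\pi_\ell\le4\eta$ for all $\ell$. Thus $Y_{\mathrm{root}}=\{0\}$ with probability at least $1-2^{m+2}\eta$, and on that event the posterior of the fine label is uniform. So $\mathrm{acc}(\eta,\ell)\le2^{-m}+2^{m+2}\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:single}(ii)}

We use the graph case of the eigenvector theorem of Stephan and Zhu \cite{SZ}, which builds on \cite{BLM}. It is also the case $K=1$, $q=2$, $w=1$ of \cite[Theorems 1 and 2]{FSZ}.

\begin{lemma}[\cite{SZ}]\label{lem:nb}
Consider an SBM with one layer and degree $d>1$. Let $\mu$ be a simple eigenvalue of its signal matrix with $\mu^2>d$, and let $\phi$ be a corresponding eigenvector. Then w.h.p.\ the non-backtracking matrix has an eigenvalue $\mu+o(1)$. Summing its eigenvector over the edges leaving each vertex gives a vector $\zeta\in\mathbb R^n$ with
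\[
\frac{|\langle\zeta,\phi\circ\sigma\rangle|}{\|\zeta\|\,\|\phi\circ\sigma\|}=\sqrt{1-d/\mu^2}+o(1).
\]
\end{lemma}

Split the edges by fair coin flips into $G'$ and $G''$. Given $\sigma$, these are independent block models with matrix $\bQ/2$ and degree $d'=d/2$. Below, the constants in $O(\cdot)$ are absolute and $m$ is large.

\begin{lemma}\label{lem:sparse}
W.h.p., every set $W$ with $1\le|W|\le n/100$ spans fewer than $d'|W|/8$ edges of $G'$.
\end{lemma}

\textbf{Step 1: estimating the coarse labels.}
For each coordinate $j\le5m$, apply Lemma~\ref{lem:nb} to the simple graph underlying $G'$, with $\phi(c,y)=(-1)^{c(j)}$. The eigenvalue $\mu$ is simple, and $d'/\mu^2=O(2^{-m})$ by \eqref{eq:spec}. Normalize $\zeta$ so that $\|\zeta\|^2=n$. Then $\|\pm\zeta-\phi\circ\sigma\|^2=O(2^{-m})n$ for one choice of sign. So the signs of $\zeta$ give the $j$th coarse coordinate, up to a global flip, at all but $O(2^{-m})n$ vertices.

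Together these give an estimate $\hat c$ and an unknown $c_*$ such that $\hat c_v=c_v+c_*$ for all but $O(m2^{-m})n$ vertices. Call the exceptional vertices \emph{wrong} and the others \emph{correct}.

\textbf{Step 2: removing all errors.}
Call a set $W$ \emph{stable} if every $v\in W$ has at least $d'/2$ neighbors $u\in W$ in $G'$ whose values $\hat c_u$ are distinct and satisfy $\hat c_u+\hat c_v\in S$. A union of stable sets is stable. The largest stable set $U$ is found by repeatedly deleting vertices that violate the condition. We claim that w.h.p.
\begin{equation}\label{eq:core}
\text{$U$ contains no wrong vertex}\qquad\text{and}\qquad n-|U|=O(m2^{-m})\,n.
\end{equation}

Suppose $v\in U$ is wrong, and let $u$ be a correct neighbor with $\hat c_u+\hat c_v\in S$. Then $c_u+c_v$ and $\hat c_u+\hat c_v$ are elements of $S$ whose sum is $c_v+c_*+\hat c_v\ne0$. Since $S$ is Sidon, this leaves at most two values for $\hat c_u$. So every wrong vertex of $U$ has at least $d'/2-2$ wrong neighbors in $U$. By Lemma~\ref{lem:sparse}, there are no such vertices.

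For the size of $U$, consider the number of distinct colors at a vertex of $G'$. In the local limit it is a sum of independent Bernoulli variables, with mean $\sum_a(1-e^{-d_a/2})\ge7d'/8$ and variance at most $d'$. By Chebyshev's inequality and local convergence, w.h.p.\ only $O(2^{-m})n$ vertices see fewer than $3d'/4$ colors. Let $W_0$ consist of these vertices and the wrong ones.

Starting from $W_0$, repeatedly add a vertex that has more than $d'/4$ neighbors in the current set. This process adds at most $|W_0|$ vertices. Otherwise, after $|W_0|$ additions we would have $2|W_0|$ vertices spanning more than $d'|W_0|/4$ edges, contrary to Lemma~\ref{lem:sparse}. Every vertex outside the final set is correct, and it sees at least $3d'/4-d'/4$ colors on edges to other such vertices. So the complement of the final set is stable, which proves \eqref{eq:core}.

\textbf{Step 3: elimination.}
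Condition on $\sigma$ and $G'$, and assume \eqref{eq:core}. For each edge $uv$ of $G''$ inside $U$, the algorithm reads off the color $a$ from $\hat c_u+\hat c_v=s_a$. It then writes the equation $a\cdot(x_u+x_v)=0$, in unknowns $x_v\in\F_2^m$. The fine labels solve this system.

For $u,v\in U$, write $u\approx v$ if $\hat c_u=\hat c_v$ and $x_u=x_v$ in every solution. Each class of $\approx$ lies inside one community, so each community contains at most one class with more than $n/(2r)$ vertices. The algorithm gives distinct labels to the classes of that size, and labels the remaining vertices arbitrarily.

To analyze it, let the edges of $G''$ arrive during $[0,1]$. The arrival rate of edges inside $U$ whose equation is not yet implied can only decrease, and each such edge raises the rank. The rank is at most $mn$. So the final rate exceeds $2mn$ with probability at most $\dP(\Poi(2mn)\le mn)=o(1)$. Fix a realization in which it does not.

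Draw a fresh edge from the normalized intensity of $G''$, whose total mass is $d'n/2$. Each endpoint is uniform on $[n]$. Call the edge \emph{bad} if it has an endpoint outside $U$ or its equation is not implied. Then
\[
\dP(\text{bad})\le\delta:=\frac{2(n-|U|)}n+\frac{4m}{d'}=O(m2^{-m}).
\]

Now draw a uniform community $i$, independent uniform vertices $u,v$ in it, and an independent color $a$ with probability $d_a/d$. Draw $z$ uniformly among the vertices that can be joined to community $i$ by an edge of color $a$. Both $uz$ and $vz$ are distributed as fresh edges. If neither is bad, then $u,v\in U$ and $a\cdot(x_u+x_v)=0$ is implied.

For $u,v\in U$ with $u\not\approx v$, the vectors $a$ for which this equation is implied form a proper subspace of $\F_2^m$. The random color avoids this subspace with probability at least $1/4$, because $d_a\in[1/4,1/2]$. It follows that $u,v\in U$ and $u\approx v$ with probability at least $1-8\delta$.

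Let $f_i$ be the fraction of community $i$ covered by its largest class. Since $\dP(u\approx v\mid i)\le f_i$, the average of $1-f_i$ over $i$ is at most $8\delta$. The algorithm mislabels at most a fraction $1-f_i$ of community $i$ if $f_i>1/2$, and at most a fraction $1\le2(1-f_i)$ otherwise. Its overlap is therefore at least $1-16\delta=1-O(m2^{-m})$. \qed

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:compare}}

Testing $\cL$ on $X=vv^\top$ gives $\Swt\le\Sks$. Suppose the $\bQ^{(k)}$ commute, and let $(v_i)$ be a common orthonormal eigenbasis of $\1^\perp$, with eigenvalues $\mu_i^{(k)}$. Then $v_iv_j^\top$ is an eigenvector of $\cL$ with eigenvalue $\sum_k\mu_i^{(k)}\mu_j^{(k)}/d_k$. By Cauchy--Schwarz, the largest modulus occurs for some $i=j$. This gives equality, with the maximum attained at $v_i$.

For the upper bound, extend $\cL$ to complex matrices. It preserves the cone of Hermitian positive semidefinite operators on $\1^\perp$. By the Perron--Frobenius theorem for cones, it has an eigenvector $X$ in this cone with eigenvalue $\|\cL\|$. Taking the real part and rescaling, we may assume that $X$ is real and $\|X\|_F=1$. Let $v$ be a centered Gaussian vector with covariance $X$, so that $v\perp\1$. Then
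\[
\E\langle v,\bQ^{(k)}v\rangle^2\ge2\tr\big(\bQ^{(k)}X\bQ^{(k)}X\big),\qquad\E\|v\|^4=(\tr X)^2+2\le r+1.
\]
Dividing by $d_k$, summing over $k$ and using \eqref{eq:wt}, we get $2\,\Sks\le(r+1)\,\Swt$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $|W|=j=\beta n$ with $\beta\le0.01$, and let $\nu_i$ be the number of vertices of $W$ in community $i$. Then $\|\nu\|^2\le j\min(j,n/r)$. By \eqref{eq:spec}, all eigenvalues of $\bQ/2$ on $\1^\perp$ are at most $0.012\,d'$ when $m$ is large. So the number of edges of $G'$ inside $W$ is Poisson with mean
\[
\frac r{2n}\Big\langle\nu,\frac{\bQ}2\nu\Big\rangle\le\frac{d'j}2\big(\beta+0.012\min(r\beta,1)\big)\le\frac{d'j}2\min(0.022,\ r\beta).
\]
We use the bound $\dP(\Poi(\lambda)\ge t)\le(e\lambda/t)^t$, valid for $t\ge\lambda$. The probability that $W$ spans at least $d'j/8$ edges is at most
\[
\min(1/4,\ 11r\beta)^{d'j/8}\le\Big((11r\beta)^2\,4^{\,2-d'/8}\Big)^j\le\beta^{2j}.
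\]
The last inequality holds for large $m$, because $r=2^{6m}$ and $d'\asymp2^m$. There are at most $(e/\beta)^j$ sets of size $j$, and $\sum_{1\le j\le n/100}(ej/n)^j\to0$. \qed

\end{document}
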